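\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\scal}[2]{\langle{#1},{#2}\rangle}
\newcommand{\Id}{\operatorname{Id}}
\newcommand{\Fix}{\operatorname{Fix}}
\newcommand{\RR}{\mathbb R}
\newcommand{\weakly}{\rightharpoonup}
\newcommand{\cN}{\mathcal N}
\newcommand{\cP}{\mathcal P}
\newcommand{\cF}{\mathcal F}

\newtheorem{theorem}{Theorem}

\begin{document}

\title{Pazy's Dichotomy Is True for a Typical Norm}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In 1971, Pazy asserted that the orbits of a nonexpansive mapping without fixed points tend to infinity in norm. This is true in finite dimensions, but an affine isometry due to Edelstein refutes it in Hilbert space. We show that the fault lies with the norm and not with the dimension. For a typical equivalent norm on any Hilbert space, or on any uniformly convex Banach space, every nonexpansive self-mapping of a closed convex set obeys a dichotomy: either all orbits tend to infinity, or there is a fixed point and the even iterates converge weakly. Neither averaging nor compactness is needed. We also write down such a norm on $\ell^2$, and we draw consequences for semigroups and for products of mappings.
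\end{abstract}

\section{Introduction.}

Throughout,
\begin{equation*}
\text{$X$ is a real Banach space with an equivalent uniformly convex norm.}
\end{equation*}
Such spaces are called \emph{superreflexive}. Hilbert spaces and the spaces $L^p$ with $1<p<\infty$ are examples, and separability is not assumed. Let $C\subseteq X$ be nonempty, closed and convex, and let $T\colon C\to C$ be \emph{nonexpansive}, that is,
\begin{equation*}
\|Tx-Ty\|\leq\|x-y\|\quad\text{for all $x$ and $y$ in $C$.}
\end{equation*}
What can an orbit $(T^nx)_{n\geq0}$ do? On the real line, it can settle down (take a constant mapping), flip back and forth (take $-\Id$), or run away (take a translation). In the Euclidean plane, it can also rotate. In Hilbert space, it can do something stranger, which took some time to be recognized.

In 1966, Browder and Petryshyn \cite{BP} showed that, for uniformly convex norms, $T$ has a fixed point exactly when its orbits are bounded. Five years later, Pazy \cite{Pazy71} stated for Hilbert space the stronger equivalence
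\begin{equation}\label{e:Pazy}
\Fix T=\varnothing\;\;\Leftrightarrow\;\;\text{$\|T^nx\|\to\infty$ for every $x\in C$,}
\end{equation}
which we call \emph{Pazy's dichotomy}. By 1977 he regarded it as an open question \cite{Pazy77}. In fact, Edelstein \cite{Edel64} had already refuted it in 1964. His mapping acts on square-summable complex sequences by rotating the $k$th coordinate about the point $1$ through the angle $2\pi/k!$. The orbit of $0$ is unbounded, yet it returns to $0$ along the times $n!$. Bauschke, Gretchko, Moursi and Saurette \cite{BGMS} have given a detailed and sharpened account of this example. Guti\'errez and Karlsson \cite{GK} point out that \eqref{e:Pazy} has nevertheless continued to be quoted.

The dichotomy has been rescued in two ways. One is compactness: Roehrig and Sine \cite{RS} proved it in Euclidean spaces, and Ca{\l}ka \cite{Calka} showed that a bounded suborbit forces a bounded orbit in every metric space whose closed balls are compact. The other is to restrict the mapping, as Baillon, Bruck and Reich \cite{BBR} did with averaged mappings. This leaves the impression that Edelstein's phenomenon is the price of infinite dimension. As far as we know, no infinite-dimensional Banach space has been shown to satisfy \eqref{e:Pazy} for all nonexpansive mappings.

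Our aim is to show that such spaces are the rule. Call a property of equivalent norms on $X$ \emph{typical} if it holds on a dense $G_\delta$ set, for the topology of uniform convergence on bounded sets. The main result, Theorem~\ref{t:main}, says that for a typical norm, simultaneously for all $C$ and all $T$,
\begin{align*}
\Fix T=\varnothing\;\;&\Leftrightarrow\;\;\text{$\|T^nx\|\to\infty$ for every $x\in C$;}\\
\Fix T\neq\varnothing\;\;&\Leftrightarrow\;\;\text{$(T^{2n}x)_{n\geq0}$ converges weakly for every $x\in C$.}
\end{align*}
So an arbitrarily small change of the Hilbert norm makes Pazy's assertion true. Viewed in the weak topology, only the three behaviors of the real line remain.

The closest earlier result on iterates that we know is finite-dimensional. Lemmens and van Gaans \cite{LvG} proved that bounded orbits converge to periodic orbits if the space is strictly convex and has no $1$-complemented Euclidean plane. In infinite dimensions, Bellenot \cite{Bellenot} and Jarosz \cite{Jarosz} constructed equivalent norms whose only surjective linear isometries are $\pm\Id$. That is not enough here, because an orbit is only asymptotically isometric, along a subspace that moves with it. Moreover, by Dvoretzky's theorem, no renorming removes the almost Euclidean planes. The use of Baire category on the space of norms comes from Fabian, Zaj\'{\i}\v{c}ek and Zizler \cite{FZZ}. Dom\'{\i}nguez Benavides and Phothi \cite{DP} applied it to the existence of fixed points on bounded sets.

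Here is the plan. Section~\ref{s:corners} contains the basic observation, which concerns norms on the plane. It is carried over to $X$ in Section~\ref{s:remember} and applied to coordinates in Section~\ref{s:order}. Nonexpansive mappings enter in Section~\ref{s:shapes}. We rule out rotation in Section~\ref{s:turn} and prove the dichotomy in Section~\ref{s:main}. Section~\ref{s:explicit} gives an explicit norm on $\ell^2$, Section~\ref{s:accretive} treats semigroups and products, and Section~\ref{s:epilogue} discusses the limits of the result.

\section{Corners in $\RR^2$.}\label{s:corners}

We write $|\cdot|$ and $\scal{\cdot}{\cdot}$ for the Euclidean norm and inner product of $\RR^2$. Call a function $h\colon\RR^2\to\RR$ \emph{countably linear} if there is a countable set $K\subseteq\RR^2$ such that
\begin{equation*}
h(a)\in\{\scal{b}{a}: b\in K\}\quad\text{for every $a\in\RR^2$.}
\end{equation*}
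A norm whose unit ball is a polygon is an example. We will see that such a summand cannot be hidden behind a smooth norm.

Let $p$ and $p'$ be norms on $\RR^2$ that are differentiable away from $0$. Let $h$ and $h'$ be countably linear seminorms with
\begin{equation*}
p+h=p'+h'.
\end{equation*}
Differentiable convex functions are continuously differentiable. So $g:=h-h'=p'-p$ is countably linear, and it is $C^1$ away from $0$.

Restrict $g$ to a line that misses $0$. We get a $C^1$ function $\varphi$ of one variable and countably many affine functions $\ell_j$ such that the sets $F_j:=\{\varphi=\ell_j\}$ cover $\RR$. At each nonisolated point of $F_j$, the derivative $\varphi'$ equals the slope of $\ell_j$. Each $F_j$ has only countably many isolated points. Hence the continuous function $\varphi'$ has countable range, and so it is constant.

Thus $g$ is affine on every line that misses $0$ and, by continuity, on every line. Since $g$ is even, $g(a)=\frac12(g(a)+g(-a))=g(0)=0$. We have proved the following.

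\begin{theorem}\label{t:corners}
A norm on $\RR^2$ can be written in at most one way as the sum of a norm that is differentiable away from $0$ and a countably linear seminorm.
\end{theorem}

\section{From $\RR^2$ to $X$: what a typical norm remembers.}\label{s:remember}

Since the norm will vary, we fix one reference norm $\|\cdot\|$ on $X$ and denote the others by $\nu$. Let $\cN$ be the set of all equivalent norms on $X$, with the metric
\begin{equation*}
d(\nu,\nu'):=\sup_{\|x\|\leq1}|\nu(x)-\nu'(x)|.
\end{equation*}
It is an open subset of the complete metric space of continuous seminorms, so it is a Baire space. Its topology does not depend on the reference norm. Recall that $\nu$ is \emph{uniformly smooth} if
\begin{equation*}
\varrho_\nu(t):=\sup\big\{\tfrac12\big(\nu(x+y)+\nu(x-y)\big)-1:\nu(x)=1,\ \nu(y)\leq t\big\}=o(t)
\end{equation*}
as $t\downarrow0$. We use the known fact that
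\begin{equation}\label{e:FZZ}
\text{a typical $\nu\in\cN$ is uniformly convex and uniformly smooth.}
\end{equation}
For uniform convexity, this is in \cite{FZZ}. Uniform smoothness follows by duality, because $X$ is reflexive and $X^*$ is superreflexive as well \cite{Enflo}.

A \emph{frame} is a linear mapping $A\colon\RR^2\to X$. Let $(A_n)$ be a bounded sequence of frames, and let $N$ be a continuous seminorm on $X$. The seminorms $N\circ A_n$ on $\RR^2$ have a common Lipschitz constant. So they have a pointwise convergent subsequence, and pointwise convergence implies convergence in $|h|_\infty:=\sup_{|a|\leq1}|h(a)|$.

We call $N$ \emph{polygonal} if every limit of $N\circ A_n$, along a bounded sequence of frames, is countably linear. The simplest example is $N=|f|$ with $f\in X^*$. We say that $\nu\in\cN$ \emph{remembers} $N$ if, for every bounded sequence of frames,
\begin{equation*}
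\text{$\nu\circ A_n$ converges to a norm on $\RR^2$}\;\;\Rightarrow\;\;\text{$N\circ A_n$ converges.}
\end{equation*}
A Hilbert norm in dimension at least two does not remember $|f|$ for any $f\neq0$, since we can rotate a frame.

Fix a polygonal seminorm $N$. For $m\geq1$, let $\cF_m$ be the set of frames with $|a|/m\leq\|Aa\|\leq m|a|$ for all $a$. Let $G_m$ be the set of those $\nu\in\cN$ for which there is $\delta>0$ such that, for all $A,B\in\cF_m$,
\begin{equation*}
|\nu\circ A-\nu\circ B|_\infty\leq\delta\;\;\Rightarrow\;\;|N\circ A-N\circ B|_\infty\leq1/m.
\end{equation*}
The set $G_m$ is open: if $\delta$ works for $\nu$ and $d(\nu,\nu')\leq\delta/(4m)$, then $\delta/2$ works for $\nu'$.

To see that $G_m$ is dense, it suffices by \eqref{e:FZZ} to show that it contains $\nu:=\nu_0+\varepsilon N$ whenever $\nu_0\in\cN$ is uniformly smooth and $\varepsilon>0$. Suppose not. Then there are $A_n,B_n\in\cF_m$ with
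\begin{equation*}
|\nu\circ A_n-\nu\circ B_n|_\infty\to0\quad\text{and}\quad|N\circ A_n-N\circ B_n|_\infty>1/m.
\end{equation*}
Along a subsequence,
\begin{equation*}
\nu_0\circ A_n\to p,\quad\nu_0\circ B_n\to p',\quad N\circ A_n\to h,\quad N\circ B_n\to h'.
\end{equation*}
Here $p$ and $p'$ are norms, while $h$ and $h'$ are distinct countably linear seminorms. For $a\neq0$ and $t>0$, passing to the limit gives
\begin{equation*}
p(a+tb)+p(a-tb)-2p(a)\leq2p(a)\,\varrho_{\nu_0}\big(tp(b)/p(a)\big)=o(t).
\end{equation*}
So $p$ is differentiable away from $0$, and so is $p'$. But $p+\varepsilon h=p'+\varepsilon h'$, which contradicts Theorem~\ref{t:corners}.

Finally, let $\nu\in\bigcap_mG_m$, and let $\nu\circ A_n$ converge to a norm. For every sufficiently large $m$, the frames $A_n$ eventually belong to $\cF_m$. Therefore $(N\circ A_n)$ is a Cauchy sequence. This gives our main tool.

\begin{theorem}\label{t:remember}
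Given countably many polygonal seminorms on $X$, a typical equivalent norm remembers all of them.
\end{theorem}

\section{Remembering the order of the coordinates.}\label{s:order}

We now choose the seminorms to be remembered. They are built from coordinates, so we need
\begin{equation}\label{e:J}
\text{an injective bounded linear mapping $J\colon X\to\ell^q(\Gamma)$, with $2\leq q<\infty$.}
\end{equation}
In a Hilbert space, an orthonormal basis provides one. In a separable space, take $Jx=(2^{-i}f_i(x))_{i\geq1}$ with unit functionals $f_i$ that separate points.

The general case is known too (compare \cite{BS}), and we recall the argument. By Pisier's theorem \cite{Pisier}, we may choose the reference norm so that
\begin{equation*}
\big\|\tfrac{x+y}2\big\|^q+\kappa\big\|\tfrac{x-y}2\big\|^q\leq\tfrac12\big(\|x\|^q+\|y\|^q\big)
\end{equation*}
for some $q\geq2$ and $\kappa>0$. We prove \eqref{e:J} for all closed subspaces $Y$ of $X$, with this $q$, by induction on their density character.

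A nonseparable reflexive space $Y$ has a projectional resolution of the identity \cite{AL}. This is a family of norm-one projections $(P_\xi)_{\omega\leq\xi\leq\mu}$ such that $P_\xi P_\zeta=P_{\min\{\xi,\zeta\}}$, $P_\mu=\Id$, each mapping $\xi\mapsto P_\xi z$ is norm continuous, and $P_\xi Y$ has smaller density character than $Y$ for $\xi<\mu$. Put $x=P_{\xi+1}z$ and $y=P_\xi z$. Then $y=P_\xi\frac{x+y}2$, so Pisier's inequality yields
\begin{equation*}
2^{1-q}\kappa\,\|(P_{\xi+1}-P_\xi)z\|^q\leq\|P_{\xi+1}z\|^q-\|P_\xi z\|^q.
\end{equation*}
The right-hand sides sum to at most $\|z\|^q$. Hence $Y$ injects boundedly into the $\ell^q$-sum of $P_\omega Y$ and the spaces $(P_{\xi+1}-P_\xi)Y$. Applying to each summand an injection of norm at most one finishes the induction.

From now on, we write $x(\gamma)$ for $(Jx)(\gamma)$. The coordinate functionals separate points, so they span a dense subspace of $X^*$ by reflexivity. Thus a bounded sequence in $X$ is weakly null as soon as each coordinate tends to $0$.

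We may assume that $\Gamma$ is infinite, and we give it a linear order. For every finite list $c=(c_1,\ldots,c_k)$ of positive rationals, set
\begin{equation*}
N_c(x):=\sup_{\gamma_1<\cdots<\gamma_k}\;\sum_{i=1}^kc_i\,|x(\gamma_i)|.
\end{equation*}
These are countably many continuous seminorms. Let us check that they are polygonal.

The \emph{rows} of a frame $A$ are the vectors $A(\gamma)\in\RR^2$ defined by $(Aa)(\gamma)=\scal{A(\gamma)}{a}$. A \emph{limit row} of a bounded sequence $(A_n)$ is a cluster point of $(A_n(\gamma_n))_n$ for some choice of indices $\gamma_n$. List the nonzero rows of $A_n$ by decreasing length, followed by zeros if there are only finitely many. By \eqref{e:J}, the $j$th entry has length at most $Mj^{-1/q}$, with $M$ independent of $n$. Pass to a subsequence along which the $j$th entry converges for every $j$, say to $\rho_j$. All limit rows of this subsequence then lie in
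\begin{equation}\label{e:E}
E:=\{0\}\cup\{\pm\rho_j:j\geq1\},\quad\text{and $\rho_j\to0$.}
\end{equation}
Suppose that $N_c\circ A_n\to h$, and fix $a$. Choosing almost optimal indices in the definition of $N_c(A_na)$, we find $e_1,\ldots,e_k\in E$ with $h(a)=\scal{\sum_ic_ie_i}{a}$. So $h$ is countably linear, as required.

If $X$ is separable, fix also a countable dense set $D\subseteq X^*$. Otherwise, put $D=\varnothing$. Define
\begin{multline*}
\cP:=\{\nu\in\cN:\text{$\nu$ is uniformly convex and uniformly smooth,}\\
\text{and remembers every $N_c$ and every $|f|$ with $f\in D$}\}.
\end{multline*}
By \eqref{e:FZZ} and Theorem~\ref{t:remember}, \emph{a typical norm belongs to $\cP$}.

What do the seminorms $N_c$ tell us? Consider first a bounded sequence of vectors $(v_n)$ such that $N_c(v_n)$ converges for every $c$. For $c=(1,\ldots,1)$ of length $j$, the number $N_c(v_n)$ is the sum of the $j$ largest of the numbers $|v_n(\gamma)|$. Hence the $j$th largest of them converges, say to $\lambda_j$, and $\lambda_j\to0$ by \eqref{e:J}.

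Take $\theta>0$ different from all $\lambda_j$, and let $k$ be the number of $j$ with $\lambda_j>\theta$. For large $n$, there are exactly $k$ indices $\gamma_n^1<\cdots<\gamma_n^k$ at which $|v_n|$ exceeds $\theta$. Suppose that $k\geq1$, and let $\mathbf 1=(1,\ldots,1)$ have length $k$. In the supremum defining $N_{\mathbf 1}(v_n)$, these indices eventually beat every other choice by at least $(\lambda_k-\lambda_{k+1})/2>0$. So they remain optimal when we form $c$ by raising the $i$th entry of $\mathbf 1$ by a sufficiently small rational $t>0$, independent of $n$. Then $N_c(v_n)=N_{\mathbf 1}(v_n)+t|v_n(\gamma_n^i)|$, and therefore
\begin{equation}\label{e:list}
\text{$|v_n(\gamma_n^i)|$ converges for each $i\in\{1,\ldots,k\}$.}
\end{equation}

Now let $\nu\in\cP$, and let $(A_n)$ be a bounded sequence of frames such that $\nu\circ A_n$ converges to a norm. The last two paragraphs apply to $v_n=A_na$ for every $a\in\RR^2$. Obtain $E$ from a subsequence as in \eqref{e:E}.

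We claim that every limit row $\rho$ of the \emph{whole} sequence lies in $E$. For each $a$, the number $|\scal{\rho}{a}|$ is either $0$ or one of the limits $\lambda_j$ associated with $(A_na)$. Computing that limit along the subsequence, and using $E=-E$, we find $e\in E$ with $\scal{\rho-e}{a}=0$. The plane is not a countable union of lines, so $\rho\in E$.

Next, fix $a$ such that $\scal{\cdot}{a}$ is injective on the countable set $E$, and put $v_n=A_na$. Then $|\scal{e}{a}|$ determines $e\in E$ up to sign, and it vanishes only for $e=0$. Let $\eta>0$. Choose $\theta$ as above, smaller than $|\scal{e}{a}|$ for each of the finitely many $e\in E$ with $|e|\geq\eta$. For large $n$, every row of $A_n$ longer than $\eta$ is among the rows $A_n(\gamma_n^i)$. Otherwise, there would be a limit row $e$ with $|e|\geq\eta$ and $|\scal{e}{a}|\leq\theta$. By \eqref{e:list}, the cluster points of $(A_n(\gamma_n^i))_n$ agree up to sign. In short, a typical norm remembers the large rows of a frame \emph{in their order}:

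\begin{theorem}\label{t:rows}
Let $\nu\in\cP$, and let $(A_n)$ be a bounded sequence of frames such that $\nu\circ A_n$ converges to a norm. Then $(A_n)$ has only countably many limit rows. For every $\eta>0$, there are $k\geq0$, limit rows $\rho^1,\ldots,\rho^k$ and, for all large $n$, indices $\gamma_n^1<\cdots<\gamma_n^k$ such that
\begin{equation*}
\operatorname{dist}\big(A_n(\gamma_n^i),\{\rho^i,-\rho^i\}\big)\to0\quad\text{for each $i$,}
\end{equation*}
while all other rows of $A_n$ have length at most $\eta$.
\end{theorem}

\section{Following several orbits at once.}\label{s:shapes}

The distance between two orbits converges, since it decreases. To produce frames, we need the whole shape of a finite set of orbits to converge. This follows from uniform convexity by an argument of Bruck \cite{Bruck79} and Reich \cite{Reich79}. We present it using the almost-orbits of Miyadera and Kobayasi \cite{MK}.

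Let $\nu\in\cN$ be uniformly convex, and let $T_0,T_1,\ldots$ be self-mappings of $C$ that are nonexpansive for $\nu$. A \emph{trajectory} is a sequence in $C$ with $x_{n+1}=T_nx_n$. Put $S_{n,n}=\Id$ and $S_{m,n}=T_{m-1}\cdots T_n$ for $m>n$. Call a sequence $(x_n)$ in $C$ an \emph{almost trajectory} if
\begin{equation*}
\varepsilon_n(x):=\sup_{m\geq n}\nu(S_{m,n}x_n-x_m)\to0.
\end{equation*}
For two almost trajectories and $m\geq n$, we have
\begin{equation*}
\nu(x_m-y_m)\leq\nu(x_n-y_n)+\varepsilon_n(x)+\varepsilon_n(y).
\end{equation*}
So $\nu(x_n-y_n)$ converges to a finite limit $r$.

The midpoints $z_n:=\frac12(x_n+y_n)$ again form an almost trajectory. Indeed, take any integers $m_n\geq n$, and put
\begin{equation*}
s_n:=S_{m_n,n}z_n-x_{m_n}\quad\text{and}\quad t_n:=y_{m_n}-S_{m_n,n}z_n.
\end{equation*}
Both $\nu(s_n)$ and $\nu(t_n)$ have limit superior at most $r/2$, whereas $\nu(s_n+t_n)\to r$. By uniform convexity, $s_n-t_n=2(S_{m_n,n}z_n-z_{m_n})\to0$. Since the $m_n$ were arbitrary, $\varepsilon_n(z)\to0$.

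It follows that convex combinations of trajectories with dyadic rational weights are almost trajectories. A combination of trajectories whose coefficients are dyadic rationals with sum zero is a multiple of a difference of two such convex combinations, so its norm converges. Differences of trajectories are bounded, so we may pass to real coefficients by approximation.

\begin{theorem}\label{t:shapes}
If $\nu$ is uniformly convex, $(x_n^1),\ldots,(x_n^k)$ are trajectories, and $a_1+\cdots+a_k=0$, then $\nu(a_1x_n^1+\cdots+a_kx_n^k)$ converges.
\end{theorem}

\section{Orbits that cannot turn.}\label{s:turn}

Let $\nu\in\cP$, let $T\colon C\to C$ be nonexpansive for $\nu$, and take $x,y\in C$. We study the bounded sequence $u_n:=T^nx-T^ny$ through the frames
\begin{equation}\label{e:frames}
A_n(a_1,a_2):=a_1u_n+a_2u_{n+1}.
\end{equation}
By Theorem~\ref{t:shapes}, applied to the orbits of $x$, $y$, $Tx$ and $Ty$, the seminorms $\nu\circ A_n$ converge to a seminorm $p$.

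Suppose first that $p$ is not a norm. Then $a_1u_n+a_2u_{n+1}\to0$ for some $(a_1,a_2)\neq0$. Because $\nu(u_n)$ converges, either $u_n\to0$ or $|a_1|=|a_2|$. In both cases, $u_{n+1}-\sigma u_n\to0$ for a fixed sign $\sigma$. Hence $u_{n+2}-u_n\to0$.

Now suppose that $p$ is a norm, and fix $\gamma\in\Gamma$. We show that
\begin{equation}\label{e:coordinate}
u_{n+2}(\gamma)-u_n(\gamma)\to0.
\end{equation}
This is clear if $u_n(\gamma)\to0$. Otherwise, choose $\eta$ with $0<\eta<\limsup_n|u_n(\gamma)|$, avoiding the absolute values of the components of the countably many limit rows. Apply Theorem~\ref{t:rows}, and write $\rho^i=(\alpha_i,\beta_i)$. The rows of $A_n$ are the pairs $(u_n(\gamma'),u_{n+1}(\gamma'))$. Therefore, for large $n$, the sets $\Gamma_n:=\{\gamma':|u_n(\gamma')|>\eta\}$ satisfy
\begin{equation*}
\Gamma_n=\{\gamma_n^i:|\alpha_i|>\eta\}\quad\text{and}\quad\Gamma_{n+1}=\{\gamma_n^i:|\beta_i|>\eta\}.
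\end{equation*}
In particular, the sets $\Gamma_n$ eventually have a fixed size $r$. List the indices with $|\alpha_i|>\eta$ as $i_1<\cdots<i_r$, and those with $|\beta_i|>\eta$ as $i'_1<\cdots<i'_r$. If $s_n^j$ denotes the $j$th smallest element of $\Gamma_n$, then
\begin{equation*}
s_n^j=\gamma_n^{i_j}\quad\text{and}\quad s_{n+1}^j=\gamma_n^{i'_j}\quad\text{for all large $n$.}
\end{equation*}
This is where the order is used. The sequence $(s_n^j)_n$ is eventually strictly increasing, strictly decreasing or constant, according as $i'_j>i_j$, $i'_j<i_j$ or $i'_j=i_j$. It cannot go around a cycle.

Our index $\gamma$ belongs to infinitely many of the sets $\Gamma_n$. So, for some $j$, we have $s_n^j=\gamma$ infinitely often, and hence for all large $n$. With $i=i_j$, it follows that $(u_n(\gamma),u_{n+1}(\gamma))$ approaches the set $\{\pm(\alpha_i,\beta_i)\}$. Then
\begin{equation*}
|\alpha_i|=\lim_n|u_n(\gamma)|=|\beta_i|>0,
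\end{equation*}
and $u_{n+1}(\gamma)/u_n(\gamma)$ converges to $\beta_i/\alpha_i\in\{1,-1\}$. Thus $u_{n+2}(\gamma)/u_n(\gamma)\to1$, which proves \eqref{e:coordinate}. Since $\gamma$ was arbitrary, we arrive at the key property of typical norms.

\begin{theorem}\label{t:turn}
Let $\nu\in\cP$, and let $T\colon C\to C$ be nonexpansive for $\nu$. For all $x,y\in C$, the sequence $u_n=T^nx-T^ny$ satisfies $u_{n+2}-u_n\weakly0$.
\end{theorem}

\section{The dichotomy.}\label{s:main}

We keep $\nu$ and $T$ as in Theorem~\ref{t:turn}. Put $x_n:=T^nx$ and $e_n:=x_{n+2}-x_n$. The sequence $(e_n)$ is bounded. Applying Theorem~\ref{t:turn} to the points $Tx$ and $x$ gives
\begin{equation}\label{e:steps}
e_{n+1}-e_n=(x_{n+3}-x_{n+2})-(x_{n+1}-x_n)\weakly0.
\end{equation}

Suppose that there is a bounded suborbit, so that $R:=\liminf_n\nu(x_n-x_0)$ is finite. By reflexivity, there are times $n_k\to\infty$ with
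\begin{equation*}
\nu(x_{n_k}-x_0)\to R,\quad x_{n_k}\weakly z,\quad e_{n_k}\weakly w.
\end{equation*}
By \eqref{e:steps}, $e_{n_k+i}\weakly w$ for every $i\geq0$. Hence $x_{n_k+2j}\weakly z+jw$ for every $j\geq0$. Weak lower semicontinuity and nonexpansiveness now give
\begin{equation*}
\nu(z+jw-x_{2j})\leq\liminf_k\nu\big(T^{2j}x_{n_k}-T^{2j}x_0\big)\leq R\quad\text{for every $j\geq0$.}
\end{equation*}
The steps $x_{n+1}-x_n$ are bounded, so $(x_{2j})$ has a bounded subsequence too. This forces $w=0$. All the points $x_{2j}$, including $x_0$, therefore lie within distance $R$ of $z$.

In particular, the whole orbit is bounded. By uniform convexity, the function $y\mapsto\limsup_n\nu(x_n-y)$ has a unique minimizer on $C$, which is Edelstein's asymptotic center \cite{Edel72}. Applying $T$ does not increase this function, so the minimizer is a fixed point.

Conversely, suppose that $T$ has a fixed point $y$. Then Theorem~\ref{t:turn} says that
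\begin{equation}\label{e:war}
S^{n+1}x-S^nx\weakly0,\quad\text{where $S:=T^2$.}
\end{equation}
We use the nonlinear ergodic theorem of Bruck \cite{Bruck79} and Reich \cite{Reich79}. It states that if the norm is uniformly convex and Fr\'echet differentiable, and $S$ is a nonexpansive self-mapping of a bounded closed convex set, then
\begin{equation*}
\frac1k\sum_{i=0}^{k-1}S^{n+i}x
\end{equation*}
converges weakly to a fixed point $z$ of $S$ as $k\to\infty$, uniformly in $n$. We apply it on the intersection of $C$ with a closed ball centered at $y$ and containing $x$. For fixed $k$, the difference between this mean and $S^nx$ tends weakly to $0$ as $n\to\infty$, by \eqref{e:war}. Hence $S^nx\weakly z$. Altogether, we have obtained our main result.

\begin{theorem}\label{t:main}
Let $X$ be a real superreflexive Banach space. Every norm $\nu$ in the set $\cP$, which contains a dense $G_\delta$ subset of $\cN$, has the following property. If $C\subseteq X$ is nonempty, closed and convex, and $T\colon C\to C$ is nonexpansive for $\nu$, then
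\begin{equation}\label{e:two}
\sup_{n\geq0}\nu(T^{2n}x-x)\leq2\liminf_{n\to\infty}\nu(T^nx-x)\quad\text{for every $x\in C$,}
\end{equation}
and exactly one of the following holds:
\begin{enumerate}
\item[(i)] $\Fix T\neq\varnothing$, and for every $x\in C$ the sequence $(T^{2n}x)$ converges weakly to a fixed point of $T^2$;
\item[(ii)] $\Fix T=\varnothing$, and $\nu(T^nx)\to\infty$ for every $x\in C$.
\end{enumerate}
\end{theorem}

The mapping $-\Id$ shows that we must pass to even iterates in (i). The constant $2$ in \eqref{e:two} is optimal for every norm: on a line, the mapping $t\mapsto2-|t-1|$ has the orbit $0,1,2,1,2,\ldots$. For the Euclidean norm, \eqref{e:two} fails with any constant, already for a rotation of the plane.

\section{An explicit norm on $\ell^2$.}\label{s:explicit}

Baire's theorem does not display a single member of $\cP$. However, a norm that satisfies the conclusion of Theorem~\ref{t:main} can be written in one line. Let $\|\cdot\|$ be the usual norm of $\ell^2$. For $x=(x_0,x_1,\ldots)\in\ell^2$, put $\hat x(\tau):=\sum_{j\geq0}x_j\tau^j$ for $|\tau|<1$. Given $\varepsilon>0$, set
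\begin{equation}\label{e:explicit}
\nu(x):=\|x\|+\varepsilon N(x),\quad\text{where}\quad N(x):=\sum_{k\geq2}2^{-k^2}\,|\hat x(1/k)|.
\end{equation}
We have $N\leq\|\cdot\|$ by the Cauchy--Schwarz inequality. The function $N$ is a norm by the identity theorem, and it is weakly sequentially continuous by dominated convergence.

The norm $\nu$ is uniformly convex. Indeed, if $\nu(x_n)=\nu(y_n)=1$ and $\nu(x_n+y_n)\to2$, then $\|x_n\|+\|y_n\|-\|x_n+y_n\|\to0$. So $x_n/\|x_n\|-y_n/\|y_n\|\to0$, and normalizing with respect to $\nu$ gives $x_n-y_n\to0$.

Let us verify the conclusion of Theorem~\ref{t:turn} for $\nu$. As in Section~\ref{s:turn}, the frames \eqref{e:frames} satisfy $\nu\circ A_n\to p$, and we may assume that $p$ is a norm. Take any subsequence along which $u_n$, $u_{n+1}$, $u_{n+2}$ converge weakly to $w_0$, $w_1$, $w_2$. We must show that $w_2=w_0$.

We may assume that $\|A_n\cdot\|$ and $\|A_{n+1}\cdot\|$ converge along this subsequence. Their limits $p_0$ and $p_1$ are norms that come from inner products, and
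\begin{equation*}
p_0(a)+\varepsilon\sum_k|\scal{\alpha_k}{a}|=p(a)=p_1(a)+\varepsilon\sum_k|\scal{\beta_k}{a}|,
\end{equation*}
where
\begin{equation*}
\alpha_k:=2^{-k^2}\big(\hat w_0(1/k),\hat w_1(1/k)\big),\quad\beta_k:=2^{-k^2}\big(\hat w_1(1/k),\hat w_2(1/k)\big).
\end{equation*}
For orthonormal $a,b\in\RR^2$, compute the limit of $\big(p(a+tb)+p(a-tb)-2p(a)\big)/(2t)$ as $t\downarrow0$ from both expressions. We find that
\begin{equation}\label{e:jumps}
\sum_{\alpha_k\in L}|\alpha_k|=\sum_{\beta_k\in L}|\beta_k|\quad\text{for every line $L$ through $0$.}
\end{equation}
Grouping the terms by lines gives $N(a_1w_0+a_2w_1)=N(a_1w_1+a_2w_2)$ for all $a$. In particular, $N(w_0)=N(w_1)=N(w_2)$, and the pairs $(w_0,w_1)$ and $(w_1,w_2)$ satisfy the same linear relations. If the pairs are linearly dependent, then $w_1=\sigma w_0$ and $w_2=\sigma w_1$ for a sign $\sigma$, so $w_2=w_0$.

Suppose that they are independent. Then $\hat w_1/\hat w_0$ is a nonconstant meromorphic function, so it is finite and strictly monotone on some interval $(0,\tau_0)$. Hence, for large $k$, the vector $\alpha_k$ is nonzero and is not parallel to any other nonzero $\alpha_l$. The same holds for the vectors $\beta_k$. By \eqref{e:jumps}, there are indices $l(k)\to\infty$ with $\beta_{l(k)}=\pm\alpha_k$ for large $k$. Taylor expansion at $0$ shows that
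\begin{equation*}
|\alpha_k|\sim c\,2^{-k^2}k^{-m}\quad\text{and}\quad|\beta_l|\sim c'\,2^{-l^2}l^{-m'}
\end{equation*}
for some $c,c'>0$ and integers $m,m'\geq0$. Thus $l(k)^2-k^2=O(\log k+\log l(k))$, which forces $l(k)=k$ for large $k$. One sign occurs infinitely often, so the identity theorem gives $w_1=\pm w_0$. This contradicts independence, and $w_2=w_0$ is proved.

The arguments of Section~\ref{s:main} now apply, except for the appeal to the ergodic theorem, since $\nu$ is not smooth. We replace that step by an argument in the manner of Opial \cite{Opial}. Suppose that $y_n:=S^nx$ is bounded and satisfies \eqref{e:war}. Let $y_{n_k}\weakly z$. Then $y_{n_k+j}\weakly z$ for every $j$, and we may assume that the limits $r_j:=\lim_k\|y_{n_k+j}-z\|$ exist. For every $z'$,
\begin{equation}\label{e:Opial}
\lim_k\nu(y_{n_k+j}-z')=\sqrt{r_j^2+\|z-z'\|^2}+\varepsilon N(z-z').
\end{equation}
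Nonexpansiveness yields $r_{j+1}+\varepsilon N(z-Sz)\leq r_j$ for all $j$, so $Sz=z$. If $z$ and $z'$ were distinct weak cluster points, then $\lim_n\nu(y_n-z)$ and $\lim_n\nu(y_n-z')$ would both exist. By \eqref{e:Opial}, each would be larger than the other. So $(y_n)$ converges weakly to a fixed point of $S$.

\begin{theorem}\label{t:explicit}
For every $\varepsilon>0$, the norm \eqref{e:explicit} on $\ell^2$ satisfies $\|x\|\leq\nu(x)\leq(1+\varepsilon)\|x\|$ and has the property stated in Theorem~\ref{t:main}.
\end{theorem}

This norm still has many nonexpansive mappings that are far from averaged. Multiplying $\hat x$ by an analytic function with real coefficients and modulus at most one on the disk increases neither $\|x\|$ nor $N(x)$. For example, the right shift is nonexpansive for $\nu$. Its nonzero orbits converge weakly but not in norm, so weak convergence in (i) cannot be improved. The mapping $x\mapsto(1,x_0,x_1,\ldots)$ illustrates (ii), with orbits that grow like $\sqrt n$.

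\section{Accretive operators and products of mappings.}\label{s:accretive}

Outside Hilbert space, the role of maximally monotone operators is played by $m$-accretive operators. In a uniformly convex space, such an operator generates a semigroup of nonexpansive mappings on the closure of its domain, which is convex \cite{Barbu}. For the Hilbert norm, weak convergence of the trajectories requires extra hypotheses, such as Bruck's demipositivity \cite{Bruck75}. Running Edelstein's rotations in continuous time shows that escape to infinity can fail as well. For a typical norm, neither problem occurs.

To see this, let $\nu\in\cP$, and let $(S(t))_{t\geq0}$ be a semigroup of nonexpansive self-mappings of $C$ with continuous trajectories. Each trajectory is uniformly continuous, because $\nu(S(t+h)x-S(t)x)\leq\nu(S(h)x-x)$. If $S(1)$ has no fixed point, then Theorem~\ref{t:main} gives $\nu(S(t)x)\to\infty$.

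Otherwise, all trajectories are bounded. For each $h=2^{-j}$, alternative (i) then holds for $S(h)$, so $S(2nh)x$ converges weakly to a fixed point of $S(2h)$. These sequences have a common subsequence, and hence a common limit $z$. By uniform continuity, $S(t)x\weakly z$ as $t\to\infty$. The point $z$ is fixed at all dyadic times, and so at all times.

Many splitting methods change the mapping from step to step, and our tools apply to this situation too. Let $X$ be separable. Suppose that $T_0,T_1,\ldots$ are nonexpansive self-mappings of $C$ with two distinct common fixed points $z$ and $z'$. For a trajectory $(x_n)$, consider the frames
\begin{equation*}
A_n(a_1,a_2):=a_1(x_n-z)+a_2(z'-z).
\end{equation*}
By Theorem~\ref{t:shapes}, $\nu\circ A_n$ converges. If the limit is not a norm, then $a_1(x_n-z)+a_2(z'-z)\to0$ with $a_1\neq0$, so $(x_n)$ converges in norm. If the limit is a norm, then
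\begin{equation*}
|f(A_n(1,1))|^2-|f(A_n(1,-1))|^2=4f(x_n-z)f(z'-z)
\end{equation*}
converges for every $f\in D$, because $\nu$ remembers $|f|$. The functionals $f\in D$ with $f(z'-z)\neq0$ are dense in $X^*$, and $(x_n)$ is bounded. So $(x_n)$ converges weakly.

\begin{theorem}\label{t:products}
Let $\nu\in\cP$, and let $C\subseteq X$ be nonempty, closed and convex.
\begin{enumerate}
\item[(i)] For every semigroup of $\nu$-nonexpansive self-mappings of $C$ with continuous trajectories, either every trajectory converges weakly to a common fixed point, or every trajectory tends to infinity in norm.
\item[(ii)] If $X$ is separable and $T_0,T_1,\ldots$ are $\nu$-nonexpansive self-mappings of $C$ with at least two common fixed points, then $(T_n\cdots T_1T_0x)_{n\geq0}$ converges weakly for every $x\in C$.
\end{enumerate}
\end{theorem}

Part (ii) imposes no averagedness, commutativity or rule for choosing the mappings. One common fixed point is not enough, as $-\Id$ shows. For the Euclidean norm, a rotation of $\RR^3$ about an axis is a counterexample.

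\section{Epilogue.}\label{s:epilogue}

Some hypothesis on the space is necessary. Partington \cite{Partington} proved that the space of bounded, countably supported functions on the first uncountable ordinal contains an isometric copy of itself under every equivalent norm. It then contains an isometric copy of $\ell^2$, and Edelstein's mapping acts on that subspace. So no renorming of this space satisfies Pazy's dichotomy on all closed convex sets.

We do not know whether every separable Banach space, or every reflexive one, has an equivalent norm that satisfies the dichotomy. Our proof uses uniform smoothness to detect corners and uniform convexity to control the shape of a set of orbits. The second step also needs $C$ to be convex, and we do not know whether a bounded suborbit forces a bounded orbit when the domain is arbitrary.

Edelstein built his isometry from infinitely many exact rotations. The Hilbert norm supplies them, and an arbitrarily small perturbation of that norm leaves nothing that can take their place.

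\end{document}
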